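\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\EM}{\mathbb I}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\Pc}{\mathcal P}
\newcommand{\N}{\mathcal N}
\newcommand{\ve}{\varepsilon}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\maxev}{maxev}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ew}{E}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\numberwithin{equation}{section}

\title{Huber's Minimax Theorem for Vector Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

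\begin{document}
\maketitle

\begin{abstract}
Over a convex set of error distributions on the line, the maximum likelihood estimator of the least informative member minimizes the maximal asymptotic variance \citep{Hu64}. For a vector parameter, Fisher information is a matrix and in general has no least value. We prove a matrix version of Huber's theorem for all transitive group-type models. For every admitted distribution $F$ of finite information there is a least informative $F_0$ whose score has, under $F$, a sandwich covariance below $\I(F_0)^{-1}$ in the Loewner order.

The dependence of $F_0$ on $F$ cannot be removed. For the $k$-variate normal location model with symmetric $\ve$-contamination, we identify the asymptotic minimax risk among all estimators. For the trace and for the largest eigenvalue of the covariance, M-estimators with bounded scores stay strictly above it, for every $k\ge2$ and every $\ve\in(0,1)$.

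For the largest eigenvalue and the determinant we find least favorable distributions for all $k$ and $\ve$. For the trace there is a phase transition. In high dimension the least favorable distribution is unique, spherical and explicit if $1-\ve\ge(1+\delta)\pi/(2k)$, and no spherical distribution is least favorable if $1-\ve\le(1-\delta)\pi/(2k)$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
The reason for minimizing Fisher information over a neighborhood is the saddle point theorem of \citet{Hu64}. In one dimension the minimizer is least favorable, its score defines a minimax estimator, and the reciprocal of its information is the minimax risk.

\citet{Ru10} carried the analytic part of this theory over to group-type models with a vector parameter. He obtained a variational definition of the information matrix $\I(F)$, its convexity and lower semicontinuity, and the existence of a maximizer of $\tr\I(F)^{-1}$. This leaves the statistical questions. Is the maximum the minimax risk? Does the score of a maximizer give a minimax estimator? What is the maximizer?

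Huber's argument does not answer them. It uses that maximizing $1/\I(F)$ is the same as minimizing a convex functional. Maximizing the trace, the determinant or the largest eigenvalue of $\I(F)^{-1}$ is not a convex problem. The multivariate minimax variance results known to us \citep[Ch.~8]{Hu81}, \citep{Co82,CW85} impose spherical symmetry, which makes the problem scalar again. Other work treats shrinking neighborhoods \citep{Ri94}, regression with scalar errors \citep{DM15}, or rates of convergence \citep{CGR18,NST23}.

In this paper we keep the neighborhood fixed and do not assume spherical symmetry. The answer to the first question is yes, in the symmetric location model, and the answer to the second is no. What replaces the saddle point is an equilibrium. The least informative distributions are indexed by a weight matrix, and for each true distribution one of their scores satisfies Huber's inequality in all directions at once.

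The third question we study for $(1-\ve)\N(0,\EM_k)+\ve H$, where $H$ is only assumed to be symmetric about the origin. Among other things, we find that the minimax risk for quadratic loss is
\[
(1+o(1))\,\max\Big\{\frac{k}{1-\ve},\ \frac{\pi}{2(1-\ve)^2}\Big\}\qquad(k\to\infty)
\]
uniformly in $\ve$, and we determine it exactly where the first term dominates.

\subsection{Organization of the Paper}
Section~\ref{setup} fixes the setup, and section~\ref{exa} gives examples. Section~\ref{main} contains the matrix version of Huber's theorem, Theorem~\ref{THM}. In section~\ref{risk} we identify the minimax risk in the symmetric location model. Section~\ref{lf} describes least favorable distributions in the normal gross error model, and section~\ref{nom} shows that this model has no minimax M-estimator. Analytic tools are collected in Appendix~\ref{tools}, and the proofs are in Appendix~\ref{proofs}.

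\section{Setup}\label{setup}

\subsection{Notation}
Let $\mathcal X\subset\R^k$ be open and $\D=\mathcal C_c^\infty(\mathcal X,\R)$. The set $\mathcal M_s$ of substochastic measures on $\mathcal X$ carries the vague topology, in which it is compact and metrizable. The total mass of $F$ is $|F|$. Lebesgue densities of $F,G,\dots$ are written $f,g,\dots$. A measure on $\R^k$ is \emph{symmetric} if it is invariant under $x\mapsto-x$, and \emph{spherical} if it is invariant under $O(k)$.

We write $r=|x|$ and $\omega=x/r$. The standard normal law on $\R^k$ is $\Phi_k$, with density $\phi_k$. The unit matrix is $\EM$, the Loewner order is $\preceq$, and $v^{\otimes2}=vv\T$. We put
\[
\W=\{W\in\R^{p\times p}\mid W=W\T\succeq0,\ \tr W=1\}.
\]
The letters $b$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they are universal.

\subsection{Model Definition}
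As in \citet{Ru10}, diffeomorphisms $\tau_\theta$ of $\mathcal X$, with $\theta$ in an open subset of $\R^p$, and a central distribution $F$ generate the model $P_\theta=\tau_\theta(F)$. We work at a reference value $\theta=0$ with $\tau_0=\mathrm{id}$. Put $D(x)=\partial_\theta\tau_\theta(x)|_{\theta=0}\in\R^{k\times p}$ and $D_a\varphi=\nabla\varphi\T Da$. For $F\in\mathcal M_s$ and $a\in\R^p$, the Fisher information is
\begin{equation}\label{Idef}
\I(F;a)=\sup_{\varphi\in\D}\Big\{2\int D_a\varphi\,dF-\int\varphi^2\,dF\Big\}.
\end{equation}
Optimizing over multiples of $\varphi$ gives the quotient form used by Huber and Ruckdeschel. Like Huber, we take compactly supported test functions.

The map $F\mapsto\I(F;a)$ is convex, positively homogeneous and lower semicontinuous. By the Riesz theorem it is finite iff there is $\Lambda_a\in L_2(F)$ with $\int D_a\varphi\,dF=\int\varphi\Lambda_a\,dF$ for all $\varphi\in\D$, and then it equals $\int\Lambda_a^2\,dF$. The directions $a$ for which this happens form a linear space $S(F)$, on which $a\mapsto\Lambda_a$ is linear. We say that $F$ has \emph{finite information} if $S(F)=\R^p$. In that case $\Lambda_a=a\T\Lambda_F$ for a score $\Lambda_F\in L_2^p(F)$, and $\I(F)=\int\Lambda_F^{\otimes2}dF$.

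For $F$ of finite information and $\psi\in L_2^p(F)$ let
\begin{equation}\label{Vdef}
A(\psi,F)=\int\psi\Lambda_F\T\,dF,\qquad B(\psi,F)=\int\psi^{\otimes2}dF,\qquad V(\psi,F)=A^{-1}B(A^{-1})\T .
\end{equation}
If $A$ is singular or $\psi\notin L_2^p(F)$, every criterion applied to $V$ is given the value $\infty$. For smooth $\psi$ with $\int\psi\,dF=0$, the matrix $V$ is the usual sandwich covariance of the M-estimator solving $\sum_i\psi(\tau_\theta^{-1}X_i)=0$. It does not change when $\psi$ is multiplied by an invertible matrix. Expanding the square shows that, if $A$ and $\I(F)$ are invertible,
\begin{equation}\label{CR}
V(\psi,F)-\I(F)^{-1}=\int\big(A^{-1}\psi-\I(F)^{-1}\Lambda_F\big)^{\otimes2}dF\succeq0 .
\end{equation}

\subsection{Assumptions}
\begin{description}
\item[(T)] $D$ is of class $\mathcal C^\infty$ and has rank $k$ at every point of $\mathcal X$.
\item[(C)] The set $\F\subset\mathcal M_s$ of admitted central distributions is convex and vaguely closed. Its subset $\F'$ of members with finite information is not empty.
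\end{description}
Under (T), every $F\in\F'$ has a Lebesgue density; see Lemma~\ref{comp}.

\section{Examples}\label{exa}

\begin{Exa}[$k$-dim.\ location]\label{loc}
Here $\tau_\theta(x)=x+\theta$, $\mathcal X=\R^k$ and $D=\EM_k$. Finite information is equivalent to $\sqrt f\in H^1(\R^k)$, and then $\Lambda_F=-\nabla f/f$ and $\tr\I(F)=4\int|\nabla\sqrt f|^2dx$. If $F\neq0$, then $\I(F;a)>0$ for all $a\ne0$, because a nonzero finite measure is not invariant under shifts along $a$.
\end{Exa}

\begin{Exa}[$k$-dim.\ location and scale]
Let $\tau_\theta(x)=(\EM+\theta_s)x+\theta_l$ with $\theta_s$ symmetric and small. Then $D(x)a=a_sx+a_l$, and (T) holds. In the pure scale model (T) holds on $\R^k\setminus\{0\}$. More generally, (T) holds for every smooth transitive action of a Lie group on $\mathcal X$.
\end{Exa}

\begin{Exa}[normal gross error model]\label{gross}
In Example~\ref{loc}, let $0<\ve<1$ and, throughout the paper, $t=1-\ve$. Put
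\[
\Pc_\ve=\{t\Phi_k+\ve H\mid H\text{ a symmetric probability}\}.
\]
The vague closure of this set is $\F_\ve=\{F\in\mathcal M_s\mid F\text{ symmetric},\ F\ge t\Phi_k\}$, which satisfies (C).
\end{Exa}

\section{Main Theorem}\label{main}
For one-dimensional location, \citet[Ch.~4]{Hu81} shows under a support condition that the minimizer $F_0$ of $\I$ on $\F$ satisfies
\begin{equation}\label{huber}
V(\Lambda_{F_0},F)\le V(\Lambda_{F_0},F_0)\le V(\psi,F_0)\qquad\text{for all }F\in\F'\text{ and all }\psi .
\end{equation}
To state a matrix version we need a substitute for the minimizer.

\begin{Def}
$F_0\in\F'$ is \emph{least informative} if it minimizes $G\mapsto\tr W\I(G)$ on $\F'$ for some $W\in\W$. For $F,G$ of finite information, the \emph{relative information matrix} is
\[
J(F\|G)=\int_{\{g>0\}}(\Lambda_F-\Lambda_G)^{\otimes2}\,dF ,
\]
understood as a quadratic form with values in $[0,\infty]$.
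\end{Def}

\begin{Thm}\label{THM}
Assume (T) and (C). For every $F\in\F'$ there is a least informative $F_0\in\F'$ such that
\begin{equation}\label{pyth}
\I(F)\succeq\I(F_0)+J(F\|F_0).
\end{equation}
Let $\psi_0$ be the version of $\Lambda_{F_0}$ that equals $\Lambda_F$ on $\{f_0=0\}$. If $\I(F_0)$ is invertible, then so is $A(\psi_0,F)$, and
\begin{equation}\label{saddle}
V(\psi_0,F)\preceq V(\psi_0,F_0)=\I(F_0)^{-1}\preceq V(\psi,F_0)
\end{equation}
for all $\psi\in L_2^p(F_0)$ with $A(\psi,F_0)$ invertible.
\end{Thm}

The choice of version plays no role when $F\ll F_0$. This is always so in the gross error model, where in addition the least informative distributions form a finite-dimensional family.

\begin{Prop}\label{uniq}
In Example~\ref{gross}, for each $W\in\W$ there is at most one minimizer $F_W$ of $\tr W\I$ on $\F'_\ve$.
\end{Prop}

\begin{Rem}
(a) For $p=1$ the set $\W$ is a single point. If the minimizer of $\I$ is unique and dominates $\F'$, then \eqref{saddle} is \eqref{huber}.

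(b) In Example~\ref{gross}, $F_0$ depends on $F$ only through the $k(k+1)/2-1$ free entries of $W$. By \eqref{CR} and \eqref{saddle}, for every Loewner-isotone criterion $\Theta$,
\[
\sup_{F\in\F_\ve'}\ \inf_W\ \Theta\big(V(\Lambda_{F_W},F)\big)=\sup_{F\in\F'_\ve}\Theta\big(\I(F)^{-1}\big).
\]

(c) The proof reads $W$ as a system of prices. The first-order condition for minimizing $\tr W\I$ then plays the part of Walras' law, and the conclusion follows as in the Gale--Nikaido--Debreu lemma of equilibrium theory. We use the inequality of \citet{Fa72} for this step. Inequality \eqref{pyth} is a matrix analogue, for Fisher information, of the Pythagorean inequality of \citet{Cs75}.

(d) Theorem~\ref{THM} concerns the matrix \eqref{Vdef} and says nothing about bias. From now on we follow Huber and consider symmetric location models, where odd scores have no bias.
\end{Rem}

\section{The Minimax Risk}\label{risk}
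In Example~\ref{loc}, let $X_i=\theta+Z_i$, $i=1,\dots,n$, with $Z_i$ i.i.d.\ according to a symmetric probability $F$. For $0\ne F\in\mathcal M_s$ define the matrix $\Sigma(F)\succeq0$ by
\begin{equation}\label{Sdef}
u\T\Sigma(F)u=\sup_{a\in\R^k}\{2a\T u-\I(F;a)\}.
\end{equation}
Thus $\Sigma(F)$ is the inverse of the information on $S(F)$ and is zero on $S(F)^\perp$.

A \emph{loss} is a bounded continuous function $\ell\ge0$ on $\R^k$ with convex, symmetric sublevel sets. Put $\Gamma_\ell(F)=\int\ell\,d\N(0,\Sigma(F))$. For an estimator $T$ and a set $\Pc$ of error laws, let
\[
\mathcal R_n(T;\Pc,\ell)=\sup_{\theta\in\R^k,\ F\in\Pc}\Ew_{\theta,F}\,\ell\big(\sqrt n\,(T-\theta)\big).
\]

\begin{Thm}\label{riskthm}
There is a sequence of estimators $T_n$, depending only on $k$, with the following properties. Let $\Pc$ be a nonempty set of symmetric probabilities whose vague closure $\bar\Pc$ does not contain the zero measure.
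\begin{enumerate}
\item[(a)] There are matrices $V_n(F)$ such that the Prokhorov distance between the law of $\sqrt n(T_n-\theta)$ and $\N(0,V_n(F))$ tends to $0$ uniformly in $\theta$ and $F\in\Pc$. If $F_n\in\Pc$ and $F_n\to F$ vaguely, then $\limsup_n u\T V_n(F_n)u\le u\T\Sigma(F)u$ for all $u$.
\item[(b)] For every loss $\ell$,
\[
\sup_{\Pc}\Gamma_\ell\le\liminf_n\,\inf_T\mathcal R_n(T;\Pc,\ell)\le\limsup_n\mathcal R_n(T_n;\Pc,\ell)\le\max_{\bar\Pc}\Gamma_\ell .
\]
Equality holds throughout if $\Pc$ is weakly compact, and if $\Pc=\Pc_\ve$.
\end{enumerate}
\end{Thm}

In particular, the maximal trace considered in \citet[section~7.3]{Ru10} is the minimax risk for quadratic loss:
\begin{equation}\label{vdef}
\lim_{M\to\infty}\lim_{n\to\infty}\inf_T\mathcal R_n\big(T;\Pc_\ve,|\cdot|^2\wedge M\big)=v_k(\ve):=\max_{F\in\F_\ve}\tr\Sigma(F).
\end{equation}

\begin{Rem}
Estimators that are efficient at each fixed symmetric $F$ are classical \citep{St75,Be78,Bi82}. Ours is of the moment type used by \citet{Ne88}. Pointwise efficiency does not give Theorem~\ref{riskthm}, since the convergence of adaptive estimators is not uniform \citep{Kl78}. The variational formula \eqref{Idef} supplies a one-sided uniformity, which is enough.
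\end{Rem}

\section{Least Favorable Distributions}\label{lf}
This section and the next concern Example~\ref{gross}.

\subsection{The Spherical Solution}
Let $F_k^\circ$ be the minimizer of $\tr\I$ on $\F_\ve'$. It is spherical, and we write $\I(F_k^\circ)=i_k\EM$, where $i_k=i_k(\ve)$. Its form is known from the spherical theory \citep[Ch.~8]{Hu81}; that such solutions may be substochastic was noted by \citet{CW85}. Lemma~\ref{sph} proves what we need. The density and the score are
\begin{equation}\label{fcirc}
f^\circ(x)=t\phi_k(0)\exp\Big(-\int_0^r\rho(s)\,ds\Big),\qquad \psi^\circ(x)=\rho(r)\,\omega .
\end{equation}
Here $\rho$ is continuous, $\rho(r)=r$ for $r\le R$, and for $r\ge R$
\begin{equation}\label{rho}
\rho(r)=c\,\frac{K_{k/2}(cr/2)}{K_{k/2-1}(cr/2)}\quad(c>0),\qquad\text{or}\qquad\rho(r)=\frac{2k-4}{r}\quad(c=0),
\end{equation}
where $K_\nu$ is the modified Bessel function. In the first case $c$ is such that $|F_k^\circ|=1$. The second case applies if there is no such $c$, which requires $k\ge5$. With a chi-square variable $\chi_k^2$,
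\begin{equation}\label{ik}
k\,i_k=t\,\Ew\big[(2k+c^2-\chi^2_k)\,\mathbf 1\{\chi_k^2<R^2\}\big]-c^2 .
\end{equation}
For $k=1$ this is Huber's distribution, and $1/i_1$ is his minimax variance. For $k\ge3$ we put
\[
\gamma_k=\Ew\big[(2-\chi_k^2/k)\,\mathbf 1\{\chi_k^2<2k-4\}\big],
\]
so that $i_k=t\gamma_k$ when $c=0$.

\subsection{Largest Eigenvalue and Determinant}
Let $\sigma_1(F)\ge\dots\ge\sigma_k(F)$ be the eigenvalues of $\Sigma(F)$.

\begin{Thm}\label{eig}
For all $\ve\in(0,1)$ and $1\le j\le k$,
\[
\max_{F\in\F_\ve}\sigma_1(F)\cdots\sigma_j(F)=i_j^{-j},
\]
and the maximum is attained at $F_j^\circ\otimes\Phi_{k-j}$.
\end{Thm}

So $F_k^\circ$ is least favorable for the determinant. The case $j=1$ and Theorem~\ref{riskthm} show that one estimator keeps Huber's univariate minimax variance $1/i_1$ in all directions simultaneously, whatever the dimension.

\subsection{The Trace}
\begin{Thm}\label{trace}
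There is $\ve_0>0$, and for each $\delta\in(0,1)$ there is $k_0(\delta)$, such that the following holds for $k\ge2$.
\begin{enumerate}
\item[(a)] Suppose that $\ve\le\ve_0$, or that $k\ge k_0(\delta)$ and $t\ge(1+\delta)\pi/(2k)$. Then $F^\circ_k$ is the only maximizer in \eqref{vdef}, and $v_k(\ve)=k/i_k$.
\item[(b)] Suppose that $k$ is fixed and $\ve$ is close enough to $1$, or that $k\ge k_0(\delta)$ and $t\le(1-\delta)\pi/(2k)$. Then $v_k(\ve)>k/i_k$, and no maximizer is spherical.
\item[(c)] As $k\to\infty$, uniformly in $\ve\in(0,1)$,
\[
v_k(\ve)=(1+o(1))\max\{k/t,\ \pi/(2t^2)\}.
\]
\end{enumerate}
\end{Thm}

\begin{Rem}
(a) For fixed $\ve$ and all large $k$ the proof shows that $c=0$. The minimax risk is then exactly $k/(t\gamma_k)$, and the least favorable score is the James--Stein type function $x\min\{1,(2k-4)/|x|^2\}$.

(b) We do not compute $\ve_0$ or $k_0(\delta)$, and we do not identify the maximizers outside the range of part (a).
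\end{Rem}

\section{Nonexistence of a Minimax M-Estimator}\label{nom}
Let $\Psi$ be the set of all bounded, measurable, odd maps $\R^k\to\R^k$. No monotonicity or equivariance is required.

\begin{Thm}\label{noM}
For every $k\ge2$ and every $\ve\in(0,1)$,
\begin{align}
\inf_{\psi\in\Psi}\sup_{F\in\F'_\ve}\tr V(\psi,F)&>\max_{F\in\F_\ve}\tr\Sigma(F)=v_k(\ve),\label{gap1}\\
\inf_{\psi\in\Psi}\sup_{F\in\F'_\ve}\maxev V(\psi,F)&>\max_{F\in\F_\ve}\maxev\Sigma(F)=1/i_1 .\label{gap2}
\end{align}
Moreover, the left side of \eqref{gap2} is at least $(t+\ve k)/t^2$.
\end{Thm}

\begin{Rem}
(a) The right sides are achieved by the estimators of Theorem~\ref{riskthm}. For the largest eigenvalue, every M-estimator thus loses a factor of order $k$.

(b) The gaps are not caused by substochastic $F$. If we add $(1-|F|)\N(0,s^2\EM)$ to $F$, then $B$ increases and the change in $A$ tends to $0$ as $s\to\infty$. So the suprema on the left may be restricted to $\Pc_\ve\cap\F_\ve'$.
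\end{Rem}

\appendix
\section{Analytic Tools}\label{tools}

\subsection{Quoted Results}
\begin{description}
\item[Ky Fan's inequality] \citep{Fa72}. Let $K$ be a compact convex subset of a Euclidean space. Let $h:K\times K\to\R$ be lower semicontinuous in the first argument and concave in the second, with $h(W,W)\le\eta$ on $K$. Then there is $W\in K$ with $h(W,W')\le\eta$ for all $W'\in K$.
\item[P\'olya--Szeg\H o inequality] \citep[Lemma~7.17]{LL01}. The symmetric decreasing rearrangement $u^*$ of $0\le u\in H^1(\R^j)$ satisfies $\|\nabla u^*\|_2\le\|\nabla u\|_2$.
\item[Anderson's lemma.] For a loss $\ell$, the map $\Sigma\mapsto\int\ell\,d\N(0,\Sigma)$ is Loewner-isotone.
\item[Local asymptotic minimax theorem] \citep[Thm.~3.11.5]{VW96}. Let a model indexed by a linear subspace $S\subset\R^k$ be LAN at $0$ with nonsingular information. Let $\Sigma$ be the inverse information, extended by zero on $S^\perp$. Then every estimator sequence has $\liminf_n\sup_{\theta\in S}\Ew_\theta\ell(\sqrt n(T_n-\theta))\ge\int\ell\,d\N(0,\Sigma)$.
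\end{description}

\subsection{Compactness and Semicontinuity}
That finite information forces a density is the theme of \citet[Thm.~4.4]{Ru10}. Under (T) it comes with a compactness property.

\begin{Lem}\label{comp}
Assume (T). Every $G$ of finite information has a density $g\in W^{1,1}_{\rm loc}$. If $G_n\to G$ vaguely and $\sup_n\tr\I(G_n)<\infty$, then $G$ has finite information and $g_n\to g$ in $L_{1,\rm loc}$.
\end{Lem}
\begin{proof}
Let $E=D\T(DD\T)^{-1}$ and $D_j=D_{e_j}$. Then $\partial_i\varphi=\sum_j\{D_j(E_{ji}\varphi)-\varphi D_jE_{ji}\}$, so
\[
\int\partial_i\varphi\,dG=\int\varphi\sum_j(E_{ji}\Lambda_{G,j}-D_jE_{ji})\,dG .
\]
The distributional gradient of $G$ is therefore a measure $\ll G$, whose variation on each compact set is bounded in terms of $\tr\I(G)$. Hence $G$ has a density in $BV_{\rm loc}$, and this density is in $W^{1,1}_{\rm loc}$. The second assertion follows from lower semicontinuity and the compact embedding of $BV_{\rm loc}$ in $L_{1,\rm loc}$.
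\end{proof}

\begin{Lem}\label{lsc}
Let $G_n\to G$ be as in Lemma~\ref{comp}, let $F$ have finite information, and let $W\succeq0$. Then $\tr WJ(F\|G)\le\liminf_n\tr WJ(F\|G_n)$.
\end{Lem}
\begin{proof}
It suffices to take $W=aa\T$ and to assume that the lower limit is a finite limit. Put
\[
u_n=a\T(\Lambda_F-\Lambda_{G_n})\mathbf 1_{\{g_n>0\}}\sqrt f,\qquad w_n=a\T\Lambda_{G_n}\sqrt{g_n}.
\]
Along a subsequence, $u_n\to u$ and $w_n\to w$ weakly in $L_2(dx)$. By Lemma~\ref{comp}, $\sqrt{g_n}\to\sqrt g$ in $L_{2,\rm loc}$.

Passing to the limit in $\int\varphi w_n\sqrt{g_n}\,dx=\int D_a\varphi\,dG_n$ gives $w=a\T\Lambda_G\sqrt g$ on $\{g>0\}$. Passing to the distributional limit in $u_n\sqrt{g_n}=a\T\Lambda_F\sqrt f\sqrt{g_n}-w_n\sqrt f$ then gives $u=a\T(\Lambda_F-\Lambda_G)\sqrt f$ on $\{g>0\}$. So $a\T J(F\|G)a\le\|u\|_2^2\le\lim\|u_n\|_2^2$.
\end{proof}

\subsection{Mixtures}
Let $F,G$ have densities and finite information, and let $G_s=(1-s)G+sF$ with $0<s<1$. Its score is $((1-s)g\Lambda_G+sf\Lambda_F)/g_s$. Expanding the square gives
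\begin{equation}\label{mix}
\I(G_s)=(1-s)\I(G)+s\I(F)-s(1-s)\int_{\{fg>0\}}(\Lambda_F-\Lambda_G)^{\otimes2}\,\frac{fg}{g_s}\,dx .
\end{equation}

\section{Proofs}\label{proofs}

\subsection{Proof of the Main Theorem}
Fix $F\in\F'$. Let $(\varphi_m)$ be uniformly dense in $\{\varphi\in\mathcal C_c(\mathcal X)\mid|\varphi|\le1\}$, and put $\kappa(G)=\sum_{m\ge1}2^{-m}(\int\varphi_m\,dG)^2$. This function is continuous and strictly convex on $\mathcal M_s$, with values in $[0,1]$. For $0<\eta<1/p$ let $\W_\eta=\{W\in\W\mid W\succeq\eta\EM\}$.

\medskip\noindent\textbf{A continuous family of minimizers.}
For $W\in\W_\eta$, the functional $\tr W\I(G)=\sum_j\I(G;W^{1/2}e_j)$ is convex and lower semicontinuous on $\F$, and it is finite exactly on $\F'$. So $\tr W\I+\eta\kappa$ has a unique minimizer $G_W$ on $\F$. Comparison with $F$ gives $\eta\tr\I(G_W)\le\tr\I(F)+\eta$.

If $W_n\to W$ in $\W_\eta$, this bound and lower semicontinuity show that every cluster point of $G_{W_n}$ minimizes $\tr W\I+\eta\kappa$. Hence $W\mapsto G_W$ is continuous. By Lemma~\ref{lsc},
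\[
h(W,W')=\tr W'\big[\I(G_W)+J(F\|G_W)-\I(F)\big]
\]
is lower semicontinuous in $W\in\W_\eta$.

\medskip\noindent\textbf{The inequality on the diagonal.}
Compare $G=G_W$ with $G_s=(1-s)G+sF$. Since $\kappa(G_s)-\kappa(G)\le s$, identity \eqref{mix} gives, after division by $s$,
\[
(1-s)\int_{\{fg>0\}}(\Lambda_F-\Lambda_G)\T W(\Lambda_F-\Lambda_G)\,\frac{fg}{g_s}\,dx\le\tr W[\I(F)-\I(G)]+\eta .
\]
Let $s\downarrow0$. Fatou's lemma yields $h(W,W)\le\eta$. As $W\succ0$, the matrix $J(F\|G_W)$ is finite. So $h$ is real valued, and it is linear in $W'$.

\medskip\noindent\textbf{Equilibrium.}
By Ky Fan's inequality there is $W_\eta\in\W_\eta$ such that $G^\eta=G_{W_\eta}$ satisfies
\begin{equation}\label{eq}
\tr W'\big[\I(G^\eta)+J(F\|G^\eta)-\I(F)\big]\le\eta\qquad\text{for all }W'\in\W_\eta .
\end{equation}
The choice $W'=\EM/p$ gives $\tr\I(G^\eta)\le\tr\I(F)+1$. So the information stays bounded as $\eta\to0$, even if $W_\eta$ degenerates.

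Take $\eta\to0$ along a sequence with $G^\eta\to F_0$ and $W_\eta\to W\in\W$. Then $F_0\in\F'$. By \eqref{eq} and Lemma~\ref{lsc}, $\tr W'[\I(F_0)+J(F\|F_0)-\I(F)]\le0$ for every $W'\succ0$. This is \eqref{pyth}. For $G\in\F'$, boundedness of $\I(G^\eta)$ gives
\[
\tr W\I(F_0)\le\liminf\tr W_\eta\I(G^\eta)\le\lim\big(\tr W_\eta\I(G)+\eta\big)=\tr W\I(G),
\]
so $F_0$ is least informative.

\medskip\noindent\textbf{The covariance inequality.}
By \eqref{pyth}, $\psi_0\in L_2^p(F)$. With $A=A(\psi_0,F)$ and $B=B(\psi_0,F)$,
\[
A+A\T-B=\I(F)-\int(\psi_0-\Lambda_F)^{\otimes2}dF=\I(F)-J(F\|F_0)\succeq\I(F_0)\succ0 .
\]
Hence $A$ is invertible. So is $B$, because $Be=0$ implies $e\T A=0$. From $(A-B)\T B^{-1}(A-B)\succeq0$ we get
\[
V(\psi_0,F)^{-1}=A\T B^{-1}A\succeq A+A\T-B\succeq\I(F_0).
\]
The rest of \eqref{saddle} follows from \eqref{CR}.\qed

\begin{proof}[Proof of Proposition~\ref{uniq}]
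Let $G,G'$ be minimizers. Their densities are positive, so \eqref{mix} gives $W\Lambda_G=W\Lambda_{G'}$ a.e. The density $g\wedge g'$ defines a member of $\F_\ve'$, whose score is a.e.\ equal to $\Lambda_G$ or to $\Lambda_{G'}$. Minimality now forces $(\Lambda_G\T W\Lambda_G)\,|g-g'|=0$ a.e.

Take $a\ne0$ in the range of $W$. On almost every line parallel to $a$, the ratio $g/g'$ is constant. On almost every such line, $g$ is also positive and integrable, so $a\T\Lambda_G$ does not vanish a.e.\ on it. Hence the constant is $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{riskthm}}
\noindent\textbf{Finitely many test functions.}
For symmetric $F$, the supremum in \eqref{Idef} may be restricted to odd $\varphi$. Let $\varphi_1,\varphi_2,\dots$ be dense among the odd members of $\D$ for the norm $\|\varphi\|_\infty+\|\nabla\varphi\|_\infty$. Put $\varphi^m=(\varphi_1,\dots,\varphi_m)\T$ and
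\[
A_m=\int\partial\varphi^m\,dF,\qquad B_m=\int(\varphi^m)^{\otimes2}dF+\frac1m\,\EM_m,\qquad\I_m(F)=A_m\T B_m^{-1}A_m .
\]
Then $\I_m$ is vaguely continuous, and $a\T\I_m(F)a=\max_z\{2z\T A_ma-z\T B_mz\}$ increases to $\I(F;a)$.

The open sets $\{(F,a)\mid a\T\I_m(F)a>1/m\}$ increase and cover the compact set $\bar\Pc\times\{|a|=1\}$. Hence $\I_m\succeq\EM/m$ on $\bar\Pc$ for all large $m$. The matrices $\I_m(F)^{-1}$ decrease. The conjugate of their limit, in the sense of \eqref{Sdef}, is $\sup_ma\T\I_m(F)a=\I(F;a)$. Therefore
\begin{equation}\label{down}
\I_m(F)^{-1}\downarrow\Sigma(F)\qquad(F\in\bar\Pc).
\end{equation}
In particular $\Gamma_\ell$ and $\tr\Sigma$ are upper semicontinuous and attain their maxima on $\bar\Pc$.

\medskip\noindent\textbf{A preliminary estimator.}
Fix $m$, and let $\mathcal K_m$ be the set of symmetric probabilities with $\I_m(F)\succeq\EM/m$. On $\mathcal K_m$ we have $\|A_m\|\ge1/m$. So the mass of a fixed cube containing the support of $\varphi^m$ is bounded below.

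Following \citet{SN73}, let $\tilde\theta_j$ minimize the Kolmogorov distance between the empirical law of the $j$th coordinates and its reflection about $\tilde\theta_j$. Let $d_n$ be the distance between this empirical law and the true marginal. The minimum is at most $2d_n$, so the true marginal is within $4d_n$ of its reflection about $\tilde\theta_j$. That reflection is its shift by $2(\tilde\theta_j-\theta_j)$. Hence every interval $(x,x+2|\tilde\theta_j-\theta_j|]$ has marginal mass at most $4d_n$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\tilde\theta-\theta=O_P(n^{-1/2})$ uniformly in $\theta$ and $F\in\mathcal K_m$.

\medskip\noindent\textbf{One step.}
Let $L=\I_m^{-1}A_m\T B_m^{-1}$. This matrix is bounded on $\mathcal K_m$, and $LA_m=\EM$. Let $\hat L$ be its value at the empirical law of the $X_i-\tilde\theta$, or $0$ if that is undefined. Put
\[
T_{n,m}=\tilde\theta+\hat L\,\frac1n\sum_i\varphi^m(X_i-\tilde\theta).
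\]
All derivatives of $\varphi^m$ are bounded. So, uniformly in $\theta$ and $F\in\mathcal K_m$, we have $\hat L=L+o_P(1)$ and
\[
\frac1n\sum_i\varphi^m(X_i-\tilde\theta)=\frac1n\sum_i\varphi^m(Z_i)-A_m(\tilde\theta-\theta)+O_P(1/n).
\]
Hence $\sqrt n(T_{n,m}-\theta)=n^{-1/2}\sum_iL\varphi^m(Z_i)+o_P(1)$ uniformly. The summands are uniformly bounded, and they are centered by symmetry. Their covariance satisfies $V^{(m)}(F)\preceq LB_mL\T=\I_m(F)^{-1}$. So the Prokhorov distance to $\N(0,V^{(m)}(F))$ tends to $0$ uniformly on $\mathcal K_m$.

Choose $m_n\to\infty$ so slowly that the supremum of this distance over $\theta$ and $\mathcal K_{m_n}$ still tends to $0$. Put $T_n=T_{n,m_n}$ and $V_n=V^{(m_n)}$. For each large $m$ and all large $n$ we have $\Pc\subset\mathcal K_{m_n}$ and $V_n\preceq\I_m^{-1}$ on $\Pc$. With \eqref{down} this proves (a). By Anderson's lemma it also gives
\[
\limsup_n\mathcal R_n(T_n;\Pc,\ell)\le\max_{F\in\bar\Pc}\int\ell\,d\N(0,\I_m(F)^{-1}).
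\]
The integrals are continuous in $F$ and decrease to $\Gamma_\ell(F)$. By compactness, their maxima decrease to $\max_{\bar\Pc}\Gamma_\ell$.

\medskip\noindent\textbf{The lower bound.}
Let $F\in\Pc$ and $0\ne a\in S(F)$. Choose linear coordinates with $a=e_1$, and disintegrate $F(dx_1,dy)=F_y(dx_1)\,\mu(dy)$. Testing with products shows that, for $\mu$-almost all $y$, the law $F_y$ has score $\Lambda_a(\cdot,y)$. Thus $\sqrt{f_y}\in H^1(\R)$ and $2\partial_1\sqrt{f_y}=-\Lambda_a\sqrt{f_y}$.

This derivative lies in $L_2(dx_1\otimes\mu)$. So the shifts of $F$ along $a$ are $L_2$-differentiable with score $\Lambda_a$. As $\Lambda_a$ is linear in $a$, the submodel $\theta\in S(F)$ is LAN, and the local asymptotic minimax theorem gives the bound $\Gamma_\ell(F)$.

\medskip\noindent\textbf{Equality.}
A weakly compact $\Pc$ equals $\bar\Pc$. For $F\in\F_\ve$, the measure $F_s=F+(1-|F|)\N(0,s^2\EM)$ lies in $\Pc_\ve$ and has $\I(F_s;a)\le\I(F;a)+|a|^2/s^2$. So $\Sigma(F_s)$ is bounded below by matrices that tend to $\Sigma(F)$ as $s\to\infty$. Hence $\sup_{\Pc_\ve}\Gamma_\ell\ge\Gamma_\ell(F)$.\qed

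\subsection{Proofs of Section~\ref{lf}}
If $F$ has finite information for location, then $f\in W^{1,1}(\R^k)$. A cutoff argument gives
\begin{equation}\label{ibp}
\int\dv\chi\,dF=\int\chi\T\Lambda_F\,dF
\end{equation}
for every bounded, locally Lipschitz field $\chi$ with bounded divergence. Hence, for bounded Lipschitz $\psi$,
\begin{equation}\label{sq}
\I(F)=\int\big(\partial\psi+(\partial\psi)\T-\psi^{\otimes2}\big)\,dF+\int(\Lambda_F-\psi)^{\otimes2}dF .
\end{equation}

\begin{Lem}\label{sph}
There are $R>0$ and $c\ge0$ such that \eqref{fcirc} and \eqref{rho} define $F_k^\circ\in\F_\ve'$, with $|F_k^\circ|=1$ if $c>0$. For $r>R$,
\begin{equation}\label{ode}
2\rho'+2(k-1)\rho/r-\rho^2=-c^2,\qquad-\rho/r\le\rho'\le0,\qquad f^\circ>t\phi_k .
\end{equation}
Moreover $R^2\ge2k-4$, and \eqref{ik} holds. For $F\in\F'_\ve$, the excess $\Delta=\tr\I(F)-ki_k$ satisfies
\begin{equation}\label{excess}
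\Delta\ge\int|\Lambda_F-\psi^\circ|^2dF+2\,(F-t\Phi_k)(r<R).
\end{equation}
In particular $\Delta\ge0$, with equality only for $F=F_k^\circ$.
\end{Lem}
\begin{proof}
Let $\nu=k/2-1$ and $q_\nu(z)=zK_{\nu+1}(z)/K_\nu(z)=\nu-zK_\nu'(z)/K_\nu(z)$. For $z>0$ put $R^2=2q_\nu(z)$ and $c=2z/R$. Then \eqref{rho} gives $\rho(R)=R$. For $r\ge R$ we have $\rho=-2u'/u$, where $u=r^{-\nu}K_\nu(cr/2)$ solves $u''+(k-1)u'/r=c^2u/4$. This is the equation in \eqref{ode}.

We use $K_\nu(z)=\frac12\int_\R\exp(\nu s-z\cosh s)\,ds$. It shows that $K_\nu$ is log-convex. So $u$ is log-convex for $k\ge2$, which means $\rho'\le0$; for $k=1$, $\rho$ is constant. By Pr\'ekopa's theorem it also shows that $y\mapsto K_\nu(e^y)$ is log-concave. So $r\rho=2q_\nu(cr/2)$ is nondecreasing, which means $\rho'\ge-\rho/r$.

Thus $R^2/r\le\rho\le R<r$ for $r>R$. This gives $f^\circ>t\phi_k$ there. With $p_k$ the density of $r$ under $\Phi_k$, it also gives
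\begin{equation}\label{tail}
F_k^\circ(r>R)\le t\,p_k(R)\,\frac{R}{R^2-k}\qquad\text{if }R^2>k .
\end{equation}
The total mass is finite and continuous in $z$, because $\rho\ge c$ for $r\ge R$. By \eqref{tail} it tends to $t$ as $z\to\infty$. If it equals $1$ for some $z$, we take that $z$.

Otherwise the mass is always below $1$, and we let $z\to0$. For $k\le2$ we would get $R\to0$ and $f^\circ\to t\phi_k(0)$ pointwise, contradicting Fatou's lemma. For $k\ge3$ we have $q_\nu(z)\to k-2$, and the limit is the solution with $c=0$ and $R^2=2k-4$. It satisfies \eqref{ode} and has mass at most $1$, which forces $k\ge5$.

At $r=R+$, \eqref{ode} reads $2k+c^2-R^2=2-2\rho'(R+)\in[2,4]$. So $R^2\ge2k-4$. The function $2\dv\psi^\circ-|\psi^\circ|^2+c^2$ equals $2k+c^2-r^2\ge2$ for $r<R$, and it vanishes for $r>R$. The trace of \eqref{sq} therefore gives \eqref{ik} and
\[
\Delta=\int|\Lambda_F-\psi^\circ|^2dF+\int_{r<R}(2k+c^2-r^2)\,d(F-t\Phi_k)+c^2(1-|F|).
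\]
This implies \eqref{excess}. If $\Delta=0$, then $f/f^\circ$ is constant and equals $1$ on $\{r<R\}$.
\end{proof}

\begin{Lem}\label{num}
For all $j$ we have $i_j\le t$. Furthermore:
\begin{enumerate}
\item[(a)] $i_1\ge2t^2/\pi$ and $1-i_1/t\le\sqrt{\ve/t}$, and $i_1\sim2t^2/\pi$ as $t\to0$;
\item[(b)] $i_2\ge bt^{3/2}$;
\item[(c)] for $j\ge3$, $i_j\ge t\gamma_j$, where $0<\gamma_j\le1$ and $1-\gamma_j\le Ce^{-bj}$.
\end{enumerate}
\end{Lem}
\begin{proof}
The first bound holds because $t\Phi_j\in\F_\ve'$.

(a) In dimension one, $\I(F)\ge(\int|f'|)^2\ge(2\sup f)^2\ge2t^2/\pi$. For Huber's distribution, $i_1=t\,\Phi_1(|x|<c)$ and $\ve/t=\int_{|x|>c}x^{-2}\,d\Phi_1$. The Cauchy--Schwarz inequality gives $\Phi_1(|x|>c)^2\le\ve/t$. As $t\to0$ we get $c\sim2\phi_1(0)t$ and $i_1\sim2\phi_1(0)ct$.

(b) Apply the Gagliardo--Nirenberg inequality $\|u\|_6^6\le C\|u\|_2^2\|\nabla u\|_2^4$ on $\R^2$ to $u=\sqrt{f^\circ}\ge\sqrt{t\phi_2}$.

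(c) Take the trace of \eqref{sq} with $\psi=x\min\{1,(2j-4)/r^2\}$. Here $2\dv\psi-|\psi|^2=(2j-r^2)\mathbf 1\{r^2<2j-4\}\ge0$, so $i_j\ge t\gamma_j$. Finally, $1-\gamma_j\le2\Pr(\chi_j^2\ge2j-4)\le Ce^{-bj}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{eig}]
We may assume $\sigma_j>0$. Eigenvectors for $\sigma_1,\dots,\sigma_j$ then span a space $E\subset S(F)$, on which the information has eigenvalues $1/\sigma_1,\dots,1/\sigma_j$. The marginal $F_E$ belongs to the $j$-dimensional class $\F_\ve$. For $a\in E$, its score is the conditional expectation of $\Lambda_a$. So $\I(F_E;a)\le\I(F;a)$, and
\[
d^j:=\det\I(F_E)\le(\sigma_1\cdots\sigma_j)^{-1}.
\]
A linear map of determinant $1$ transforms $F_E$ into a measure $G$ with $\I(G)=d\,\EM_j$. Such a map does not change the symmetric decreasing rearrangement of the density, so $g^*=f_E^*\ge t\phi_j$. Thus $g^*$ defines a member $G^*$ of $\F_\ve$. The P\'olya--Szeg\H o inequality gives
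\[
ji_j\le\tr\I(G^*)\le\tr\I(G)=jd .
\]
(Combining rearrangement with affine invariance is familiar from affine Sobolev inequalities; see \citealp{LYZ02}.) The information matrix of $F_j^\circ\otimes\Phi_{k-j}$ is $i_j\EM_j\oplus|F_j^\circ|\,\EM_{k-j}$, and $|F_j^\circ|\ge t\ge i_j$. So the bound is attained.
\end{proof}

For the trace we first show that anisotropy of $\I(F)$ has to be paid for by an excess $\Delta$. Put $\beta=\Phi_k(r>R-1)$. Since $k\le R^2/2+2$, Gaussian concentration gives, uniformly in $k$ and $\ve$,
\begin{equation}\label{beta}
\beta\le e^{-bR^2}\qquad\text{for large }R .
\end{equation}

\begin{Lem}\label{stab}
Let $k\ge2$, $R\ge2$ and $F\in\F_\ve'$. Any two eigenvalues of $\I(F)$ differ by at most $C\big(R^2\Delta+R\sqrt{t\beta\Delta}\big)$.
\end{Lem}
\begin{proof}
Note that $k\le R^2$. Put $\xi=\Lambda_F-\psi^\circ$ and $\mathcal L\chi=\dv\chi-\chi\T\psi^\circ$. By \eqref{ibp} and \eqref{excess},
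\begin{equation}\label{star}
\Big|\int\mathcal L\chi\,dF\Big|=\Big|\int\chi\T\xi\,dF\Big|\le\Big(\Delta\int|\chi|^2dF\Big)^{1/2}.
\end{equation}

\noindent\textbf{The tail.} Let $\zeta(r)=\min\{1,(r-R+1)_+\}$, $N=\int\zeta^2\rho^2dF$ and $e(r)=\mathcal L(\zeta\psi^\circ)$. Then $e=0$ for $r<R-1$, $|e|\le2R^2$ for $R-1<r<R$, and $e=-(\rho^2+c^2)/2$ for $r>R$. By \eqref{excess}, $F(R-1<r<R)\le t\beta+\Delta$. So \eqref{star} gives $N\le5R^2(t\beta+\Delta)+2\sqrt{N\Delta}$, and hence
\begin{equation}\label{Nb}
N\le11R^2(t\beta+\Delta).
\end{equation}

\noindent\textbf{The traceless part.} It suffices to bound $\tr Q\I(F)$ for symmetric $Q$ with $\tr Q=0$ and operator norm at most $1$. The function $Y=\omega\T Q\omega$ has $|Y|\le1$ and mean zero on spheres. Since $\partial\psi^\circ=(\rho'-\rho/r)\omega^{\otimes2}+(\rho/r)\EM$, identity \eqref{sq} gives
\[
\tr Q\I(F)=\int qY\,dF+\int\xi\T Q\xi\,dF,\qquad q=2\rho'-2\rho/r-\rho^2 .
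\]
The last integral is at most $\Delta$ in absolute value.

Let $\alpha=((k+1)\rho-r\rho')/k$ for $r>R$, and $\alpha=\zeta(r)\,r\,\alpha(R+)/R$ for $r\le R$. By \eqref{ode}, $0\le\alpha\le2\zeta\rho$. Consider the field
\[
\chi=\zeta Y\psi^\circ+\alpha\,(Q\omega-Y\omega),\qquad|\chi|\le3\zeta\rho .
\]
The field $Q\omega-Y\omega$ is tangential and has divergence $-kY/r$. So $\mathcal L\chi=(e-k\alpha/r)Y$.

For $r>R$ we have $e=\rho'+(k-1)\rho/r-\rho^2$, and therefore $\mathcal L\chi=qY$. For $r<R$, the difference $qY-\mathcal L\chi$ is $Y$ times a radial function bounded by $5R^2$. This difference integrates to zero under $\Phi_k$, so by \eqref{excess} its $F$-integral is at most $3R^2\Delta$ in absolute value. With \eqref{star} we obtain
\[
|\tr Q\I(F)|\le\Delta+3R^2\Delta+3\sqrt{N\Delta}.
\]
Now use \eqref{Nb}.
\end{proof}

Next we show that every competitor of $F_k^\circ$ is nearly isotropic. Put $s_j=t\sigma_j(F)$. Theorem~\ref{eig} and Lemma~\ref{num} give
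\begin{equation}\label{sb}
s_1\le\frac t{i_1}\le\frac\pi{2t},\qquad s_2\le Ct^{-1/2},\qquad s_3\le Cs_1^{-1/2},\qquad s_1s_j^{\,j-1}\le\gamma_j^{-j}\quad(j\ge3).
\end{equation}
The third bound is the case $j=3$ of the fourth.

\begin{Lem}\label{glob}
For $\delta>0$ there is $R_0(\delta)$ with the following property. Let $R\ge R_0(\delta)$, and assume $c>0$ or $t\ge(1+\delta)\pi/(2k)$. Then every $F\in\F_\ve$ with $\sum_js_j\ge k$ has $s_1\le1+R^{-11}$.
\end{Lem}
\begin{proof}
Let $c>0$, so that $|F_k^\circ|=1$. For large $R$, the density $p_k$ decreases on $[R-1,\infty)$, and $R\le R^2-k$. So \eqref{tail} gives
\[
\ve\le F_k^\circ(r>R)\le p_k(R)\le\beta .
\]
By Lemma~\ref{num}(a), $s_1\le t/i_1\le1+C\sqrt\beta$, and \eqref{beta} applies.

Let $c=0$. Then $R^2=2k-4$, so $k$ is large. By \eqref{sb},
\[
k\le\sum_js_j\le\frac k{1+\delta}+C\sqrt k+Cks_1^{-1/2}.
\]
For large $k$ this bounds $s_1$ by a constant $C_\delta$. Write $s_1=e^y$ with $0\le y\le\log C_\delta$, and let $j=\lfloor k^{1/3}\rfloor$.

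Suppose that $y>-2j\log\gamma_j$. Then \eqref{sb} gives $s_j^{\,j-1}\le e^{-y/2}$, and hence $s_j\le1-y/(4j)$ for large $k$. It follows that
\[
\sum_l(s_l-1)\le jC_\delta\,y-(k-j)\frac y{4j}<0
\]
for large $k$, a contradiction. So $y\le-2j\log\gamma_j\le Cje^{-bj}$, which decays faster than any power of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{trace}]
(a) We first check that in both cases the hypotheses of Lemma~\ref{glob} hold, with $R$ as large as we please. In the second case this follows from $R^2\ge2k-4$. That also covers $\ve\le1/2$ for all but finitely many $k$. For each remaining $k$, the bound $\rho\le R$ gives
\[
\frac\ve t\ge\phi_k(0)\int_{r>R}\big(e^{R^2/2-Rr}-e^{-r^2/2}\big)\,dx .
\]
The right side is bounded away from $0$ when $R$ is bounded. So $R\to\infty$ as $\ve\to0$, and in particular $c>0$ eventually.

Let $F$ be a maximizer. Since $i_k\le t$, Lemma~\ref{glob} applies to both $F$ and $F_k^\circ$. With $d=R^{-11}$ it gives $s_1\le1+d$ and $s_k\ge1-(k-1)d>0$. So $F$ has finite information. The eigenvalues $\lambda_j$ of $\I(F)/t$, and also $\lambda^\circ=i_k/t$, lie in $[1-d,1+2kd]$. Hence $\bar\Delta=\Delta/t\le3k^2d\le3R^{-7}$.

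The mean of the $\lambda_j$ is $\bar\lambda=\lambda^\circ+\bar\Delta/k$. By Lemma~\ref{stab},
\begin{align*}
t\Big(\tr\Sigma(F)-\frac k{i_k}\Big)=\sum_j\frac1{\lambda_j}-\frac k{\lambda^\circ}
&=-\frac{\bar\Delta}{\bar\lambda\lambda^\circ}+\sum_j\frac{(\lambda_j-\bar\lambda)^2}{\bar\lambda^2\lambda_j}\\
&\le\bar\Delta\Big(-\frac12+Ck(R^4\bar\Delta+R^2\beta)\Big)\le\bar\Delta\Big(-\frac12+\frac CR+CR^4\beta\Big).
\end{align*}
By \eqref{beta} the last bracket is negative for large $R$. So $\Delta=0$, and $F=F_k^\circ$.

(b) A spherical $F$ has $\Sigma(F)=\sigma\EM$, with $\sigma\le1/i_k$ by Theorem~\ref{eig}. Also $v_k(\ve)\ge1/i_1$. It therefore suffices to show that $1/i_1>k/i_k$. In both cases $t$ is small, so $1/i_1\sim\pi/(2t^2)$. For fixed $k\ge2$ we have $k/i_k\le Ckt^{-3/2}$. If $t\le(1-\delta)\pi/(2k)$, then $k/i_k\le k/(t\gamma_k)\le(1-\delta)\pi/(2t^2\gamma_k)$, and $\gamma_k\to1$.

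(c) We have $tv_k(\ve)\ge\max\{k,t/i_1\}$. If $\pi/(2t)\ge k$, then $t\to0$ and $t/i_1\sim\pi/(2t)$. This proves the lower bound.

For the upper bound, note that $\sum_{j\ge3}s_j\le\sum_{j=3}^k1/\gamma_j\le k+C$. If $s_1\le\sqrt k$, then $\sum_js_j\le k+2\sqrt k+C$. If $s_1>\sqrt k$, then \eqref{sb} gives $t\le Ck^{-1/2}$ and
\[
\sum_js_j\le\frac\pi{2t}+Ct^{-1/2}+Ck^{3/4}.
\]
Both bounds are at most $(1+o(1))\max\{k,\pi/(2t)\}$, uniformly in $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{noM}}
For $\psi\in\Psi$ let $E_\psi\subset L_2(\Phi_k)$ be the span of its components, and let $\|\cdot\|_2$ be the norm of $L_2(\Phi_k)$. We may assume $\dim E_\psi=k$, since otherwise $A(\psi,F)$ is always singular. We shall use twice that any $k+1$ limits of sequences $\varphi_n\in E_{\psi_n}$ are linearly dependent, because their Gram determinant vanishes.

\medskip\noindent\textbf{The bound of order $k$.}
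Let $\varphi=e\T\psi$ with $\|\varphi\|_2=1$. Evaluating the form $V(\psi,F)$ at the vector $A\T e=\int\varphi\Lambda_F\,dF$ gives
\[
\maxev V(\psi,F)\ge\frac{\int\varphi^2dF}{|\int\varphi\Lambda_F\,dF|^2}.
\]
Let $\varphi_s=\varphi*\N(0,s^2\EM)$. By Ekeland's principle there are points $x_m$ with $\varphi_s(x_m)\to\sup\varphi_s$ and $\nabla\varphi_s(x_m)\to0$. Take
\[
F=t\Phi_k+\tfrac\ve2\,\N(x_m,s^2\EM)+\tfrac\ve2\,\N(-x_m,s^2\EM).
\]
Then $\int\varphi^2dF\ge t+\ve\varphi_s(x_m)^2$ and $\int\varphi\Lambda_F\,dF=t\int x\varphi\,d\Phi_k+\ve\nabla\varphi_s(x_m)$, where $|\int x\varphi\,d\Phi_k|\le1$. Let $m\to\infty$ and then $s\to0$. Since $\varphi$ is odd, $\sup\varphi_s\to\|\varphi\|_\infty$, and we obtain
\begin{equation}\label{sup}
\sup_{F\in\F_\ve'}\maxev V(\psi,F)\ge\frac{t+\ve\|\varphi\|_\infty^2}{t^2}.
\end{equation}
We may take the components of $\psi$ to be orthonormal. Then $\operatorname{ess\,sup}|\psi|^2\ge k$, so $\|e\T\psi\|^2_\infty\ge k$ for some unit vector $e$. This proves the last assertion of the theorem.

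\medskip\noindent\textbf{Proof of \eqref{gap2}.}
Suppose that $\limsup_n\sup_F\maxev V(\psi_n,F)\le1/i_1$. For a unit vector $u$, let $F_u$ be a rotation of $F_1^\circ\otimes\Phi_{k-1}$ that takes $e_1$ to $u$. Apply \eqref{CR} to $F_u$ in direction $u$, and recall that $F_u\ge t\Phi_k$. It follows that
\[
x\mapsto\max\{-c,\min\{c,u\T x\}\},
\]
with Huber's constant $c$, is an $L_2(\Phi_k)$-limit of elements of $E_{\psi_n}$. For $k+1$ pairwise nonparallel vectors $u$, these functions have their kinks on different hyperplanes and are linearly independent. This is a contradiction.

\medskip\noindent\textbf{Proof of \eqref{gap1}.}
Suppose that $\limsup_n\sup_F\tr V(\psi_n,F)\le v_k(\ve)$. Let $F^*$ be any maximizer in \eqref{vdef}. It has finite information: otherwise the product of its marginal on $S(F^*)$ with the standard normal law on $S(F^*)^\perp$ would have a larger $\tr\Sigma$. Write $\Lambda^*$ for its score. By \eqref{CR},
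\begin{equation}\label{conv}
A(\psi_n,F^*)^{-1}\psi_n\to\I(F^*)^{-1}\Lambda^*\qquad\text{in }L_2^k(F^*).
\end{equation}

\emph{Step 1: $F^*$ is spherical.} By \eqref{conv}, the components of $\Lambda^*$ are $L_2(\Phi_k)$-limits of elements of $E_{\psi_n}$. They are linearly independent, and by \eqref{sup} they are bounded. In particular $\log f^*$ is Lipschitz.

Every orthogonal image of $F^*$ is a maximizer too. So for $U\in O(k)$ the components of $\Lambda^*\circ U$ are also such limits. Hence there is a matrix $\Pi(U)$ with $\Lambda^*(Ux)=\Pi(U)\Lambda^*(x)$ a.e.

For bounded $w$ of compact support, put $M=\int\Lambda^*(x)\,x\T w(r)\,dx$. Then $\Pi(U)M=MU$. The spherical means of $\log f^*$ are not constant in $r$, by Jensen's inequality and the integrability of $f^*$. So we can choose $w$ with $\tr M\ne0$. The kernel of $M$ is $O(k)$-invariant, and hence $M$ is invertible.

The field $M^{-1}\Lambda^*$ is thus $O(k)$-equivariant, and therefore radial. That is, $\Lambda^*(x)=a'(r)M\omega$ a.e., for a Lipschitz function $a$ with $a(0)=0$. Let $M_+$ and $M_-$ be the symmetric and antisymmetric parts of $M$, and put $Y=\omega\T M_+\omega$. Integration along rays gives
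\[
\log f^*(x)=\log f^*(0)-a(r)\,Y .
\]
Differentiating this and comparing with $\Lambda^*=a'M\omega$, we get
\[
(a'-2a/r)(M_+\omega-Y\omega)+a'M_-\omega=0\qquad\text{a.e.}
\]
On the unit sphere, $M_+\omega-Y\omega$ is a gradient and $M_-\omega$ is divergence free, so the two fields are orthogonal in $L_2$. If $M_+$ were not a multiple of $\EM$, the first field would be nonzero, and so $a'=2a/r$. Then $\Lambda^*$ would be linear, which is impossible for a bounded nonzero field. Hence $Y$ is constant, and $F^*$ is spherical.

\emph{Step 2: a perturbation.} By Step 1 and Theorem~\ref{eig}, $v_k(\ve)=k/i_k$. So $F_k^\circ$ is a maximizer, and \eqref{conv} holds for it. Take a symmetric $Q\ne0$ with $\tr Q=0$, and a smooth nonzero $w\ge0$ with compact support in $(R,\infty)$. By \eqref{ode}, for small $s$ the density
\[
f_s=f^\circ+s\,w(r)\,\omega\T Q\omega
\]
defines a member $F_s$ of $\F_\ve'$. The spherical mean of $(\omega\T Q\omega)\,\omega^{\otimes2}$ is a positive multiple of $Q$, and $\rho'-\rho/r<0$ for $r>R$. So there are $\alpha_1,\alpha_2>0$ with
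\[
A(\psi^\circ,F_s)=i_k\EM-s\alpha_1Q,\qquad B(\psi^\circ,F_s)=i_k\EM+s\alpha_2Q .
\]
The function $y\mapsto(i_k+\alpha_2y)/(i_k-\alpha_1y)^2$ is strictly convex near $0$. The eigenvalues of $Q$ sum to zero and are not all zero. Hence $\tr V(\psi^\circ,F_s)>k/i_k$ for small $s\ne0$.

Finally, $f_s-f^\circ$ is smooth with compact support, and $f^\circ$ is locally bounded below. So \eqref{conv} implies $V(\psi_n,F_s)\to V(\psi^\circ,F_s)$. This contradicts the choice of $\psi_n$.\qed

\end{document}
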